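\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\def\Tr{\mathrm{Tr}\,}
\def\<{\langle}
\def\>{\rangle}
\def\supp{\mathrm{supp}\,}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}
\def\Diag{\mathrm{Diag}}
\def\Var{\mathrm{Var}\,}
\def\eps{\varepsilon}
\def\iH{\mathcal{H}}
\def\iK{\mathcal{K}}
\def\iL{\mathcal{L}}
\def\ot{\otimes}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bfx{\mathbf{x}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\ \vskip 1cm
\centerline{\LARGE\bf The remainder in an entropy limit relation}
\bigskip
\centerline{\LARGE\bf and a classical bound for binary codes}
\bigskip\bigskip\bigskip

\begin{quote}
{\bf Abstract:} Csisz\'ar, Hiai and Petz proved that the entropy gained by
mixing one copy of a state among $n-1$ copies of another tends to the relative
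entropy, and they identified this gain as the Holevo quantity of a binary code.
We show that, for any two density matrices on a finite dimensional space, the
Holevo quantity of every binary code is at most the mutual information of the
same code over a classical channel with the same one-letter Holevo quantities.
For invertible noncommuting densities, equality holds only for independent
input letters. When the relative entropy is finite, this gives a lower bound
for the remainder in the limit relation. The bound is exact for commuting
densities, and in general it is accurate within a factor $2$ and up to
$O(n^{-2})$. The proof rests on an inequality for the entropy of a sum of two
tensor products.
\end{quote}
\bigskip

\section{Introduction}

Let $\rho$ and $\sigma$ be density matrices on a finite dimensional Hilbert
space $\iK$, and let
$$
R_n:=\frac1n\sum_{k=1}^n\rho^{\ot(k-1)}\ot\sigma\ot\rho^{\ot(n-k)} .
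$$
Di\'osi, Feldmann and Kosloff \cite{DFK} conjectured, and Csisz\'ar, Hiai and
Petz \cite{CHP} proved, that $S(R_n)-(n-1)S(\rho)-S(\sigma)$ tends to
$S(\sigma\|\rho)$. Here $S(\rho)=-\Tr\rho\log\rho$ and
$S(\sigma\|\rho)=\Tr\sigma(\log\sigma-\log\rho)$, with natural logarithms.
If $\supp\sigma\le\supp\rho$, then the remainder is
$$
\Delta_n:=S(\sigma\|\rho)-\bigl[S(R_n)-(n-1)S(\rho)-S(\sigma)\bigr]
=S(R_n\|\rho^{\ot n}).
$$
Put $\varphi(x):=x\log x$. The first proof in \cite{CHP} amounts to the upper
bound $\Delta_n\le\bE\,\varphi((X_1+\dots+X_n)/n)$, where the $X_k$ are
independent and have the spectral distribution of
$\rho^{-1/2}\sigma\rho^{-1/2}$ in the state $\rho$.

We determine how far such a bound can be improved by proving a lower bound of
the same form. Let $L,L_1,L_2,\dots$ be independent random variables whose
common distribution is defined by
\begin{equation}\label{E:L}
\bE\,(L-\gamma)_+=\Tr(\sigma-\gamma\rho)_+\qquad(\gamma\in\bR).
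\end{equation}
Then, still assuming $\supp\sigma\le\supp\rho$,
\begin{equation}\label{E:low}
\Delta_n\ge\bE\,\varphi\Bigl(\frac{L_1+\dots+L_n}{n}\Bigr).
\end{equation}
The right-hand side is the remainder for a pair of probability measures whose
relative entropy is exactly $S(\sigma\|\rho)$. For $n\ge2$ and invertible
densities, equality holds if and only if $\rho\sigma=\sigma\rho$.

Inequality (\ref{E:low}) is one case of a theorem on channels, which needs no
assumption on supports and is the main result of the paper. Let $W$ be the
classical-quantum channel with the two outputs $\rho$ and $\sigma$. There is a
classical channel $V$, called below the model of $W$, whose mutual information
equals the Holevo quantity of $W$ for each distribution of a single input
letter. We prove that
\begin{equation}\label{E:main}
I(P,W^{\ot n})\le I(P,V^{\ot n})
\end{equation}
for all $n$ and all distributions $P$ on $\{0,1\}^n$. Lemma 1 of \cite{CHP}
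bounds the left-hand side by means of one number, the capacity per unit cost
\cite{Ve}. Inequality (\ref{E:main}) is the best bound that follows from upper
bounds on all the one-letter Holevo quantities (Theorem \ref{T:opt}).

The existence of the model is known. It follows from Frenkel's integral formula
for the relative entropy \cite{Fr}, see also \cite{HT}. The distribution of $L$
appears in \cite{LHC}, and \cite{Sch} connects this circle of ideas with
Hein\"avaara's tracial joint spectral measures \cite{He}. The model is built
from a single pair of matrices, and it is not compatible with tensor products.
Nor is (\ref{E:main}) a case of data processing: for invertible noncommuting
densities no channel transforms $V$ into $W$, see the end of Section 3.

The mixture $R_n$ is also a special case of the convex split of Anshu,
Devabathini and Jain \cite{ADJ}, whose lemma gives $\Delta_n=O(1/n)$. Later
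work includes upper bounds in relative entropy and, recently, exact $\chi^2$
identities and sharp R\'enyi upper bounds; see \cite{SGG} and its references.
Subadditivity of the entropy gives an elementary lower bound for the remainder
of any code, but that bound sees only the one-letter marginals of the code. It
is implied by (\ref{E:main}). We are not aware of an earlier proof of
(\ref{E:low}) or (\ref{E:main}), even for $n=2$.

Section 2 contains the analytic part, an entropy inequality obtained by
continuing the relative entropy to non-Hermitian matrices. The use of complex
lines in a matrix pencil was suggested by \cite{He}, although no result of that
paper is needed. Section 3 derives (\ref{E:main}), and Section 4 returns to the
limit relations of \cite{CHP}. All Hilbert spaces are finite dimensional.

\section{An analytic proof of an entropy inequality}

Throughout the paper we write
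$$
\delta:=\sigma-\rho,\qquad \rho_t:=\rho+t\delta,\qquad
g(t):=-\frac{d^2}{dt^2}S(\rho_t).
$$
Thus $\rho_0=\rho$ and $\rho_1=\sigma$; the two labels are interchanged with
respect to \cite{CHP}. In this section $\rho$ and $\sigma$ are invertible.

\begin{thm}\label{T:ineq}
Let $\rho,\sigma$ be invertible density matrices on $\iK$, and let
$\omega_0,\omega_1$ be positive definite matrices on $\iH$ such that
$\omega:=\omega_0+\omega_1$ has trace $1$. Then
$\Omega:=\omega_0\ot\rho+\omega_1\ot\sigma$ satisfies
\begin{equation}\label{E:ineq}
S(\Omega\|\omega\ot\rho)+S(\Omega\|\omega\ot\sigma)
\ge\int_0^1\|\omega_1-t\omega\|_1\,g(t)\,dt .
\end{equation}
Equality holds if and only if $\rho\sigma=\sigma\rho$ or
$\omega_0\omega_1=\omega_1\omega_0$.
\end{thm}

We shall write the left-hand side as a double integral (Lemma \ref{L:stokes})
and estimate the inner integral from below (Lemmas \ref{L:pos} and
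\ref{L:line}).

Call a matrix $Z$ accretive if $Z+Z^*$ is positive definite. The principal
logarithm is holomorphic on accretive matrices. The first two derivatives of
$\Psi(Z):=\Tr Z\log Z$ in a direction $Q$ are $\Tr Q(\log Z+I)$ and
$$
K(Z,Q):=\int_0^\infty\Tr\bigl[(s+Z)^{-1}Q(s+Z)^{-1}Q\bigr]\,ds .
$$
In particular,
\begin{equation}\label{E:g}
g(t)=K(\rho_t,\delta)=\Tr\delta\,\partial_t\log\rho_t,\qquad
\Tr\rho_t\,\partial_t\log\rho_t=0 .
\end{equation}
For accretive $Z,Z'$ put $S(Z\|Z'):=\Tr Z(\log Z-\log Z')$. If
$Z_\lambda=Z_0+\lambda Q$ is accretive for $0\le\lambda\le1$ and $\Tr Q=0$,
then Taylor's formula gives
\begin{equation}\label{E:taylor}
\begin{split}
S(Z_0\|Z_1)&=\int_0^1\lambda K(Z_\lambda,Q)\,d\lambda,\\
S(Z_1\|Z_0)&=\int_0^1(1-\lambda)K(Z_\lambda,Q)\,d\lambda .
\end{split}
\end{equation}

\begin{lemma}\label{L:pos}
Let $N$ be positive definite, $D$ Hermitian and invertible, and $Q$ Hermitian.
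Then
$$
\int_\bR\Tr\bigl[(N+iuD)^{-1}Q(N+iuD)^{-1}Q\bigr]\,du\ge0 .
$$
The integral is zero if and only if $\<v,Qv'\>=0$ whenever $v$ and $v'$ are
eigenvectors of $N^{-1}D$ whose eigenvalues have opposite signs.
\end{lemma}

\begin{proof}
Choose a basis of eigenvectors $v_j$ of $N^{-1}D$ which is orthonormal for the
inner product $\<\,\cdot\,,N\,\cdot\,\>$. The eigenvalues $d_j$ are real and
nonzero, and $(N+iuD)^{-1}=\sum_j(1+iud_j)^{-1}v_jv_j^*$. The integrand is
therefore
$$
\sum_{j,k}\frac{|\<v_j,Qv_k\>|^2}{(1+iud_j)(1+iud_k)} .
$$
By residues, the integral of $(1+iud_j)^{-1}(1+iud_k)^{-1}$ is $0$ if
$d_jd_k>0$, and it is $2\pi/|d_j-d_k|$ if $d_jd_k<0$.
\end{proof}

For $t,\lambda\in[0,1]$ and $u\in\bR$ set
$$
H_t:=\omega_1-t\omega,\qquad D_t:=H_t\ot\rho_t,\qquad Q_t:=H_t\ot\delta,
$$
$$
M_{t,\lambda}:=\omega\ot\rho_t+\lambda Q_t,\qquad
Z_\lambda=Z_\lambda(t,u):=M_{t,\lambda}+iuD_t .
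$$
We have $\Tr Q_t=0$, and $M_{t,1}=\Omega$ for every $t$. Hence $M_{t,\lambda}$
is a convex combination of $\omega\ot\rho_t$ and $\Omega$, and it is positive
definite uniformly in $t$ and $\lambda$. The matrix $H_t$ is invertible except
for finitely many $t$. For $s\ge0$ let
$$
h(t,\lambda,s):=\int_\bR
\Tr\bigl[(s+Z_\lambda)^{-1}Q_t(s+Z_\lambda)^{-1}Q_t\bigr]\,du .
$$
The letter $C$ stands for constants which depend only on
$\rho,\sigma,\omega_0,\omega_1$.

\begin{lemma}\label{L:line}
The function $h$ is continuous and nonnegative, and
\begin{equation}\label{E:decay}
|\re K(Z_\lambda,Q_t)|\le C(1+|u|)^{-3/2}.
\end{equation}
If $H_t$ is invertible, then
\begin{equation}\label{E:line}
\int_\bR\re K(Z_\lambda,Q_t)\,du
=\pi\|H_t\|_1\,g(t)+\int_0^\infty h(t,\lambda,s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
We omit the indices of $M,D,Q$ and compare the resolvents
$$
G:=(s+M+iuD)^{-1},\qquad G_0:=(s+I+iuD)^{-1}.
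$$
Looking at the Hermitian part of $G^{-1}$ we find $\|G\|\le C/(1+s)$. Since
$iuGD=I-G(s+M)$, also $|u|\,\|GD\|\le C$, and likewise $|u|\,\|DG\|\le C$. Now
$Q=D(I\ot\rho_t^{-1}\delta)=(I\ot\delta\rho_t^{-1})D$, so
$$
\|GQ\|,\ \|QG\|\le\frac{C}{1+s+|u|}.
$$
The same estimates hold for $G_0$. By dominated convergence $h$ is continuous,
and so Lemma \ref{L:pos} shows that $h\ge0$ everywhere. The resolvent identity
gives
\begin{align}
\bigl|\Tr GQGQ-\Tr G_0QG_0Q\bigr|
&=\bigl|\Tr\bigl[QG(I-M)G_0Q(G+G_0)\bigr]\bigr|\nonumber\\
&\le\frac{C}{(1+s)(1+s+|u|)^2}\nonumber\\
&\le\frac{C}{(1+s)^{3/2}(1+|u|)^{3/2}}.\label{E:diff}
\end{align}

The quantity $K_0:=K(I+iuD,Q)$ can be computed. Let $c_j$ be the eigenvalues of
$H_t$, let $r_k$ be those of $\rho_t$, and let $\delta_{kl}$ be the entries of
$\delta$ in an orthonormal eigenbasis of $\rho_t$. For $z,z'$ in the open right
half-plane,
$$
\int_0^\infty\frac{ds}{(s+z)(s+z')}
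=\int_0^1\frac{d\theta}{\theta z+(1-\theta)z'} .
$$
With $r_{kl}(\theta):=\theta r_k+(1-\theta)r_l$ we obtain
$$
\re K_0=\sum_{j,k,l}\int_0^1
\frac{|\delta_{kl}|^2c_j^2\,d\theta}{1+u^2c_j^2r_{kl}(\theta)^2},
\qquad
g(t)=\sum_{k,l}\int_0^1\frac{|\delta_{kl}|^2\,d\theta}{r_{kl}(\theta)} .
$$
It follows that $0\le\re K_0\le C/(1+u^2)$, which together with (\ref{E:diff})
proves (\ref{E:decay}). It also follows that
$$
\int_\bR\re K_0\,du=\pi\|H_t\|_1\,g(t).
$$

Suppose that $H_t$ is invertible. The positive and the negative spectral
subspaces of $D$ are those of $H_t\ot I$, so they are invariant under $Q$. By
Lemma \ref{L:pos}, $\int_\bR\Tr G_0QG_0Q\,du=0$ for each $s$. Estimate
(\ref{E:diff}) allows us to use Fubini's theorem, and
$$
\int_\bR\bigl(K(Z_\lambda,Q)-K_0\bigr)\,du=\int_0^\infty h(t,\lambda,s)\,ds .
$$
Taking real parts gives (\ref{E:line}).
\end{proof}

\begin{lemma}\label{L:stokes}
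With the above notation,
$$
\frac2\pi\int_0^1\!\!\int_\bR\re S(Z_0\|Z_1)\,du\,dt
=S(\Omega\|\omega\ot\rho)+S(\Omega\|\omega\ot\sigma).
$$
\end{lemma}

\begin{proof}
The functions $a(t,u):=S(Z_0\|Z_1)$ and $b(t,u):=S(Z_1\|Z_0)$ are smooth. By
(\ref{E:taylor}) and (\ref{E:decay}), their real parts are $O(|u|^{-3/2})$
uniformly in $t$. We first show that $\re a$ is a divergence.

Put $z:=\omega+iuH_t$ and $p:=\Tr\omega_1$. Then
$$
Z_0=z\ot\rho_t,\qquad Z_1=\Omega+iuD_t,\qquad
\log Z_0=\log z\ot I+I\ot\log\rho_t .
$$
The partial traces of $Z_1$ are $z$ and $\rho_p+iu(p-t)\rho_t$. Therefore
\begin{align*}
a&=\Psi(z)+\Tr Z_0(I\ot\log\rho_t)-\Tr Z_0\log Z_1,\\
b&=\Psi(Z_1)-\Psi(z)-\Tr Z_1(I\ot\log\rho_t).
\end{align*}
Consider the differential operator $\iL f:=u\,\partial_u(uf)+i\,\partial_tf$.
From $\partial_tD_t=Q_t-\omega\ot\rho_t$ and $\Omega=\omega\ot\rho_t+Q_t$ we get
$$
\iL Z_1=2uZ_0,\qquad \iL z=2uz .
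$$
Since $\Tr Z_0=\Tr Z_1=\Tr z$, the chain rule gives
\begin{align*}
\iL\,\Psi(Z_1)&=2u\,\Tr Z_0\log Z_1+u\,\Tr z,\\
\iL\,\Psi(z)&=2u\,\Psi(z)+u\,\Tr z,\\
\iL\,\Tr Z_1(I\ot\log\rho_t)&=2u\,\Tr Z_0(I\ot\log\rho_t)+i(p-t)g(t).
\end{align*}
In the last line we used (\ref{E:g}) and $\rho_p=\rho_t+(p-t)\delta$. Thus
$\iL b=-2ua-i(p-t)g(t)$, and the real part of this identity is
$$
2\,\re a=-\partial_u(u\,\re b)+\partial_t\frac{\im b}{u}.
$$
The quotient is smooth, because $b(t,0)$ is real. We integrate over
$[0,1]\times[-U,U]$ and let $U\to\infty$. The first term on the right
contributes $O(U^{-1/2})$, so
\begin{equation}\label{E:bdry}
2\int_0^1\!\!\int_\bR\re a\,du\,dt
=\lim_{U\to\infty}\int_{-U}^U\frac{\im b(1,u)-\im b(0,u)}{u}\,du .
\end{equation}

At $t=0$ the matrix $D_0=\omega_1\ot\rho$ is positive definite. Hence
$$
f(w):=S(\Omega+wD_0\,\|\,\omega\ot\rho+wD_0)
$$
is holomorphic in a neighborhood of the half-plane $\re w\ge0$, and
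$f(iu)=b(0,u)$. In this half-plane
$|\<\xi,(s+M_{0,\lambda}+wD_0)\xi\>|\ge(1+s+|w|)/C$ for all unit vectors $\xi$.
This bounds the resolvents in (\ref{E:taylor}) and gives $f(w)=O(1/|w|)$.
Apply Cauchy's theorem to $f(w)/w$ on a large half-disc with a small
indentation at $0$. The result is
$\mathrm{p.v.}\int_\bR f(iu)(iu)^{-1}du=-\pi f(0)$, whose real part is
$$
\int_\bR\frac{\im b(0,u)}{u}\,du=-\pi S(\Omega\|\omega\ot\rho).
$$
At $t=1$ the matrix $D_1=-\omega_0\ot\sigma$ is negative definite. The same
argument with $-u$ in place of $u$ gives
$$
\int_\bR\frac{\im b(1,u)}{u}\,du=\pi S(\Omega\|\omega\ot\sigma).
$$
Substitution into (\ref{E:bdry}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:ineq}]
By Lemma \ref{L:stokes}, (\ref{E:taylor}) and (\ref{E:line}), the left-hand
side of (\ref{E:ineq}) minus the right-hand side is
$$
\frac2\pi\int_0^1\!\!\int_0^1\!\!\int_0^\infty
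\lambda\,h(t,\lambda,s)\,ds\,d\lambda\,dt .
$$
This is nonnegative, and it is zero exactly when $h$ vanishes identically. In
the discussion of equality we consider only those $t$ for which $H_t$ is
invertible. Let $E_t$ be the projection onto the positive spectral subspace of
$H_t$.

If $\omega_0$ and $\omega_1$ commute, then $E_t\ot I$ commutes with
$M_{t,\lambda}$, $D_t$ and $Q_t$, and $D_t$ is definite on its range and on its
kernel. If $\rho$ and $\sigma$ commute, then the three matrices split into
blocks in each of which $Q_t$ is a multiple of $D_t$. In both cases Lemma
\ref{L:pos}, applied to each block, gives $h=0$.

Conversely, assume that $h=0$ and $\rho\sigma\ne\sigma\rho$. Fix $t$. Since
$\rho_t$ does not commute with $\delta$, it has eigenvectors $e,e'$ with
eigenvalues $r<r'$ such that $\<e,\delta e'\>\ne0$. For $x>0$ let $\iH_+(x)$
and $\iH_-(x)$ be the spans of the eigenvectors of $(x+\omega)^{-1}H_t$ with
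positive and with negative eigenvalues. These two subspaces are orthogonal
complements of each other for each of the forms $\<\,\cdot\,,H_t\,\cdot\,\>$ and
$\<\,\cdot\,,(x+\omega)\,\cdot\,\>$. Their dimensions do not depend on $x$.

Apply the equality condition of Lemma \ref{L:pos} to $h(t,0,s)=0$ and to
vectors of the form $\xi\ot e$ and $\xi'\ot e'$. It says that
$\<\xi,H_t\xi'\>=0$ for $\xi\in\iH_+(s/r)$ and $\xi'\in\iH_-(s/r')$. Hence
$\iH_+(s/r)=\iH_+(s/r')$ for all $s>0$, and so $\iH_+(1)=\iH_+((r'/r)^k)$ for
all $k\ge1$. As $x(x+\omega)^{-1}H_t\to H_t$ for $x\to\infty$, we conclude that
$\iH_+(1)$ is the range of $E_t$. Then $\iH_-(1)$ is the kernel of $E_t$. Their
orthogonality for $I+\omega$ means that $E_t$ commutes with $\omega$, and
therefore with $\omega_0$ and $\omega_1$.

Now decompose $\iH$ into subspaces on which the pair $\omega_0,\omega_1$ acts
irreducibly. On each of them $E_t$ is $0$ or $I$, so $H_t$ is definite for all
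but finitely many $t\in[0,1]$. This is possible only if
$\omega^{-1/2}\omega_1\omega^{-1/2}$ has a single eigenvalue there. Thus
$\omega_0$ and $\omega_1$ are proportional on each subspace, and they commute.
\end{proof}

\section{Interpretation as a comparison of channels}

From now on the density matrices $\rho$ and $\sigma$ are arbitrary unless
stated otherwise. The channel $W$ sends $0$ to $\rho_0=\rho$ and $1$ to
$\rho_1=\sigma$. For $\bfx\in\{0,1\}^n$ let
$\rho_\bfx:=\rho_{x_1}\ot\dots\ot\rho_{x_n}$. The Holevo quantity of an input
distribution $P$ is
$$
I(P,W^{\ot n}):=S\Bigl(\sum_\bfx P(\bfx)\rho_\bfx\Bigr)
-\sum_\bfx P(\bfx)S(\rho_\bfx).
$$
For $n=1$ and $P(1)=t$ we denote it by $\chi_W(t)$. A classical channel $V$
with binary input is a pair of probability measures on a measurable space. For
such a channel the same symbols denote the Shannon mutual information.

It is convenient to work with conditional entropies. For a finite family of
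positive semidefinite matrices, and in particular of nonnegative numbers, let
$$
F(B_1,\dots,B_k):=\sum_jS(B_j)-S\Bigl(\sum_jB_j\Bigr),
\qquad S(B):=-\Tr B\log B .
$$
The function $F$ is continuous and homogeneous of degree one, and
$0\le F\le(\log k)\sum_j\Tr B_j$. If $H(P)$ is the Shannon entropy, then
$$
F\bigl((P(\bfx)\rho_\bfx)_\bfx\bigr)=H(P)-I(P,W^{\ot n}).
$$
We also put
$$
m(B_0,B_1):=\tfrac12\bigl(\Tr(B_0+B_1)-\|B_1-B_0\|_1\bigr)
=\Tr B_1-\Tr(B_1-B_0)_+ ,
$$
which is the minimum in the case of two numbers.

In this notation the left-hand side of (\ref{E:ineq}) is
$$
pS(\sigma\|\rho)+(1-p)S(\rho\|\sigma)
-2\bigl[F(\omega_0,\omega_1)-F(\omega_0\ot\rho,\omega_1\ot\sigma)\bigr],
$$
where $p=\Tr\omega_1$. By (\ref{E:taylor}) we have
$S(\sigma\|\rho)=\int_0^1(1-t)g(t)\,dt$ and
$S(\rho\|\sigma)=\int_0^1tg(t)\,dt$. So Theorem \ref{T:ineq} states, for
invertible matrices, that
\begin{equation}\label{E:F}
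F(\omega_0,\omega_1)-F(\omega_0\ot\rho,\omega_1\ot\sigma)
\le\int_0^1m\bigl(t\omega_0,(1-t)\omega_1\bigr)\,g(t)\,dt .
\end{equation}
By homogeneity, the condition $\Tr\omega=1$ is no longer needed.

Next we define the model. Let $B_0,B_1$ be positive semidefinite. The function
$\gamma\mapsto\Tr(B_1-\gamma B_0)_+$ is convex, nonnegative and nonincreasing
on $\bR$, and it equals $\Tr B_1-\gamma\Tr B_0$ for $\gamma\le0$. Hence there
are a unique measure $\mu_0$ on $[0,\infty)$ and a number $\alpha\ge0$ such
that
$$
\Tr(B_1-\gamma B_0)_+=\alpha+\int(y-\gamma)_+\,\mu_0(dy).
$$
Let $\mu_1$ be $y\,\mu_0(dy)$ together with an atom of mass $\alpha$ at
$\infty$. The total mass of $\mu_j$ is $\Tr B_j$. We call the pair
$(\mu_0,\mu_1)$ of measures on $[0,\infty]$ the \emph{model} of $(B_0,B_1)$.
If $q_0,q_1$ are their densities with respect to a finite measure $\nu$, then
\begin{equation}\label{E:m}
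m(aB_0,bB_1)=\int\min(aq_0,bq_1)\,d\nu\qquad(a,b\ge0).
\end{equation}
The model of $(\rho,\sigma)$ is a classical channel, which we also call the
model of $W$.

\begin{thm}\label{T:main}
Let $W$ be a classical-quantum channel with binary input, and let $V$ be its
model. Then $\chi_V=\chi_W$, and
$$
I(P,W^{\ot n})\le I(P,V^{\ot n})
$$
for every $n$ and every distribution $P$ on $\{0,1\}^n$. Equality holds if
$\rho\sigma=\sigma\rho$ or if $P$ is a product distribution. When $\rho$ and
$\sigma$ are invertible, it holds in no other case.
\end{thm}

We need two lemmas. The first is known, being a form of Frenkel's formula
\cite{Fr,HT,LHC}. We deduce it from Theorem \ref{T:ineq} for completeness.

\begin{lemma}\label{L:frenkel}
If $(q_0\nu,q_1\nu)$ is the model of $(B_0,B_1)$, then
$$
F(aB_0,bB_1)=\int F(aq_0,bq_1)\,d\nu\qquad(a,b\ge0).
$$
\end{lemma}

\begin{proof}
For $\rho=\Diag(1-\eps,\eps)$ and $\sigma=\Diag(\eps,1-\eps)$ there is equality
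in (\ref{E:F}). As $\eps\downarrow0$, the second term on the left tends to $0$
and $g(t)$ increases to $1/(t(1-t))$. Thus
$$
F(\omega_0,\omega_1)=\int_0^1\frac{m(t\omega_0,(1-t)\omega_1)}{t(1-t)}\,dt .
$$
The integrand lies between $0$ and $\Tr(\omega_0+\omega_1)$, so the formula
extends to positive semidefinite matrices. Apply it to the matrices $aB_0,bB_1$
and to the numbers $aq_0,bq_1$, and use (\ref{E:m}).
\end{proof}

\begin{lemma}\label{L:replace}
Let $(q_0\nu,q_1\nu)$ be the model of $(\rho,\sigma)$. For all positive
semidefinite $\omega_0,\omega_1$,
$$
F(\omega_0\ot\rho,\omega_1\ot\sigma)\ge\int F(q_0\omega_0,q_1\omega_1)\,d\nu .
$$
The inequality is strict if the four matrices are invertible,
$\rho\sigma\ne\sigma\rho$ and $\omega_0\omega_1\ne\omega_1\omega_0$.
\end{lemma}

\begin{proof}
Let $(w_0\nu',w_1\nu')$ be the model of $(\omega_0,\omega_1)$. Using Lemma
\ref{L:frenkel} twice, we get
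\begin{equation}\label{E:sym}
\begin{split}
\int F(q_0\omega_0,q_1\omega_1)\,d\nu
&=\iint F(q_0w_0,q_1w_1)\,d\nu\,d\nu'\\
&=\int F(w_0\rho,w_1\sigma)\,d\nu'.
\end{split}
\end{equation}
Assume first that the four matrices are invertible. When $\omega_0,\omega_1$
are replaced by nonnegative numbers, (\ref{E:F}) is an equality (both sides
vanish if one of the numbers is $0$). By (\ref{E:m}), the right-hand side of
(\ref{E:F}) is therefore
$$
\int\bigl[F(w_0,w_1)-F(w_0\rho,w_1\sigma)\bigr]\,d\nu'
=F(\omega_0,\omega_1)-\int F(w_0\rho,w_1\sigma)\,d\nu'.
$$
So the inequality and its strictness follow from Theorem \ref{T:ineq}.

By dominated convergence, the last integral in (\ref{E:sym}) is continuous in
$(\rho,\sigma)$ for fixed $(\omega_0,\omega_1)$, and the first is continuous in
$(\omega_0,\omega_1)$ for fixed $(\rho,\sigma)$. Invertibility can thus be
removed in two steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
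The identity $\chi_V=\chi_W$ is Lemma \ref{L:frenkel} with $a=1-t$ and $b=t$.
For the inequality we replace the quantum outputs one at a time. For
$0\le k\le n$ let
$$
F_k:=\int F\biggl(\Bigl(P(\bfx)\prod_{i\le k}q_{x_i}(y_i)
\bigotimes_{i>k}\rho_{x_i}\Bigr)_\bfx\biggr)\,\nu(dy_1)\cdots\nu(dy_k).
$$
Then $F_0=H(P)-I(P,W^{\ot n})$ and $F_n=H(P)-I(P,V^{\ot n})$. Fix $k\ge1$ and
$y_1,\dots,y_{k-1}$, and for $j=0,1$ put
$$
B_\bfx:=P(\bfx)\prod_{i<k}q_{x_i}(y_i)\bigotimes_{i>k}\rho_{x_i},\qquad
\omega_j:=\sum_{\bfx:\,x_k=j}B_\bfx,\qquad
\beta_j:=F\bigl((B_\bfx)_{x_k=j}\bigr).
$$
The definition of $F$ gives
\begin{align*}
F\bigl((B_\bfx\ot\rho_{x_k})_\bfx\bigr)
&=\beta_0+\beta_1+F(\omega_0\ot\rho,\omega_1\ot\sigma),\\
F\bigl((q_{x_k}B_\bfx)_\bfx\bigr)
&=q_0\beta_0+q_1\beta_1+F(q_0\omega_0,q_1\omega_1).
\end{align*}
Since $\int q_j\,d\nu=1$, the difference $F_{k-1}-F_k$ is the integral over
$y_1,\dots,y_{k-1}$ of
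\begin{equation}\label{E:step}
F(\omega_0\ot\rho,\omega_1\ot\sigma)-\int F(q_0\omega_0,q_1\omega_1)\,d\nu .
\end{equation}
This is nonnegative by Lemma \ref{L:replace}. Hence $F_0\ge F_n$, which is the
required inequality.

For a product distribution, equality follows from additivity and
$\chi_V=\chi_W$. If $\rho$ and $\sigma$ commute, then $W$ is a classical
channel, and $V$ records the likelihood ratio of its output. This is a
sufficient statistic, so equality holds again.

Assume finally that equality holds and that $\rho,\sigma$ are invertible and do
not commute. Then $\mu_0$ has compact support in $(0,\infty)$, and we can take
$\nu=\mu_0$, $q_0=1$, $q_1(y)=y$. The support has at least three points. Indeed,
suppose that it is contained in $\{a,b\}$ with $a<b$. Then the definition of
$\mu_0$ shows that $B:=\sigma-a\rho$ and $B':=b\rho-\sigma$ are positive
semidefinite and $\|B-B'\|_1=\Tr(B+B')$. This forces $BB'=0$, so $\rho$ and
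$\sigma$ commute, a contradiction.

We may suppose $n\ge2$. Consider the polynomial
$$
f(y_1,\dots,y_n):=\sum_\bfx P(\bfx)\,y_1^{x_1}\cdots y_n^{x_n}
=\sum_{j,l=0}^1c_{jl}(y_1,\dots,y_{n-2})\,y_{n-1}^jy_n^l .
$$
In the step $k=n-1$ we have $\omega_j=c_{j0}\rho+c_{j1}\sigma$. Wherever
$\det(c_{jl})\ne0$, these two matrices are invertible and do not commute, so
(\ref{E:step}) is positive. Since $F_{n-2}=F_{n-1}$, the determinant vanishes
on $(\supp\mu_0)^{n-2}$. It has degree at most $2$ in each variable, so it
vanishes identically. Now
$$
\det(c_{jl})=f\,\partial_{n-1}\partial_nf-\partial_{n-1}f\,\partial_nf
=f^2\,\partial_{n-1}\partial_n\log f
$$
on $(0,\infty)^n$. The outputs can be replaced in any order, so all mixed
second derivatives of $\log f$ vanish. Hence $f$ is a product of functions of
one variable, and $P$ is a product distribution.
\end{proof}

The next theorem expresses the optimality of the bound. In the terminology of
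K\"orner and Marton \cite{KM}, the condition $\chi_W\le\chi_V$ says that $V$ is
more capable than $W$. For two classical channels it is well known that this
relation passes to tensor powers.

\begin{thm}\label{T:opt}
Let $V$ be any classical channel with binary input, and let $P$ be a
distribution on $\{0,1\}^n$. Then
$$
\sup\bigl\{I(P,W^{\ot n}):\chi_W\le\chi_V\mbox{ on }[0,1]\bigr\}
=I(P,V^{\ot n}),
$$
where $W$ runs over the classical-quantum channels with binary input and finite
dimensional output.
\end{thm}

\begin{proof}
Write $V=(q_0\nu,q_1\nu)$ with $q_0+q_1=1$. Suppose that $\chi_W\le\chi_V$, and
let $V'=(q_0'\nu',q_1'\nu')$ be the model of $W$. The inequality
$\chi_{V'}\le\chi_V$ means that
$$
\int F(aq_0',bq_1')\,d\nu'\ge\int F(aq_0,bq_1)\,d\nu\qquad(a,b\ge0).
$$
Replace $V'$ by $V$ one letter at a time, as in the preceding proof; now
$\omega_0,\omega_1$ are numbers. Together with Theorem \ref{T:main} this gives
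$$
I(P,W^{\ot n})\le I(P,V'^{\,\ot n})\le I(P,V^{\ot n}).
$$

For the converse, divide $[0,1]$ into finitely many short intervals and record
only which of them contains $q_1$. This defines a channel $W$ with diagonal
outputs, and $\chi_W\le\chi_V$ by data processing. Its densities are the
averages of $q_0,q_1$ over the cells of the partition. They converge uniformly
to $q_0,q_1$ as the mesh tends to $0$, so $I(P,W^{\ot n})\to I(P,V^{\ot n})$ by
the continuity of $F$.
\end{proof}

Two examples show the limits of Theorem \ref{T:main}. First, the comparison
does not extend to the information about a function of the input. Let
$\rho,\sigma$ be invertible and noncommuting, and let the input be uniform on
$\{0,1\}^2$. The information carried about the parity is the Holevo quantity of
the uniform distribution, minus the mean of the Holevo quantities of the codes
$\{00,11\}$ and $\{01,10\}$. By Theorem \ref{T:main}, it is strictly
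\emph{larger} for $W^{\ot2}$ than for $V^{\ot2}$. In particular, $W$ cannot be
obtained from $V$ by processing the output. (Examples of related
non-additivity for wiretap channels were given in \cite{TBR}.)

Second, a channel with three inputs need not have a classical counterpart with
the same one-letter Holevo quantities. Take three pure qubit states whose Bloch
vectors $e_1,e_2,e_3\in\bR^2$ add up to $0$. For small $r\in\bR^2$, the input
probabilities $(1+2\<r,e_j\>)/3$ give the Holevo quantity
$$
\log2-\frac{|r|^2}{2}-\frac{|r|^4}{12}+O(|r|^6).
$$
The mutual information of a classical channel is an affine function of $r$
minus $\bE\,\varphi(1+\<r,v\>)$, where $v$ is a bounded random vector. If the
two functions agreed, then $\bE\<e_j,v\>^2=\bE\<e_j,v\>^4=1$. Each $\<e_j,v\>$
would then be $\pm1$ almost surely, which is impossible since their sum is $0$.

\section{Lower bounds for the remainder}

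In this section $\supp\sigma\le\supp\rho$, so we may restrict everything to the
support of $\rho$. Then $\sigma\le\gamma\rho$ for large $\gamma$. The measure
$\mu_0$ of the model is the distribution of the bounded random variable $L\ge0$
in (\ref{E:L}), and $\bE L=1$. The identity $\chi_W=\chi_V$ reads
$$
tS(\sigma\|\rho)-S(\rho_t\|\rho)=t\,\bE\,\varphi(L)-\bE\,\varphi(1-t+tL).
$$
By differentiation we obtain
\begin{equation}\label{E:mom}
\bE\,\varphi(L)=S(\sigma\|\rho),\qquad
g(t)=\bE\,\frac{(L-1)^2}{1-t+tL}\quad(0\le t<1).
\end{equation}
In particular, $\Var L=g(0)=K(\rho,\delta)$.

For a nonempty set $A\subset\{0,1\}^n$, let $I(A)$ be the Holevo quantity of
the uniform distribution on $A$, and let $c(A)$ be the average number of 1's in
its words. Lemma 1 of \cite{CHP} states that $I(A)\le c(A)S(\sigma\|\rho)$, and
Theorem 3 there gives sequences of codes of bounded cost for which the
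difference tends to $0$. The next theorem bounds this difference from below.

\begin{thm}\label{T:code}
If $\supp\sigma\le\supp\rho$, then
\begin{equation}\label{E:code}
c(A)S(\sigma\|\rho)-I(A)\ge
\bE\,\varphi\Bigl(\frac1{|A|}\sum_{\bfx\in A}\ \prod_{i:\,x_i=1}L_i\Bigr),
\end{equation}
with equality for commuting $\rho,\sigma$. If each word of $A$ contains at most
$\ell$ copies of $1$, then, whatever the length $n$ is,
\begin{equation}\label{E:size}
\ell S(\sigma\|\rho)-I(A)\ge
\bE\,\varphi\Bigl(\frac{\Lambda_1+\dots+\Lambda_{|A|}}{|A|}\Bigr),
\end{equation}
where the $\Lambda_j$ are independent copies of $L_1\cdots L_\ell$. Equality
holds in (\ref{E:size}) if $\rho,\sigma$ commute and the words have disjoint
supports of size $\ell$.
\end{thm}

\begin{proof}
The argument of $\varphi$ in (\ref{E:code}) is the density of the output of
$V^{\ot n}$ with respect to $\mu_0^{\ot n}$. By (\ref{E:mom}), the classical
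mutual information of the code is $c(A)S(\sigma\|\rho)$ minus the right-hand
side of (\ref{E:code}). So the first assertion follows from Theorem
\ref{T:main}.

For (\ref{E:size}) we may assume that every word has exactly $\ell$ copies of
$1$, because appending letters to the words does not decrease $I(A)$. Fix a
position $i$ and condition on the variables of the other positions. The
argument of $\varphi$ has the form $a+\sum_\bfx b_\bfx L_i$, where
$a,b_\bfx\ge0$ and the sum is over the words with $x_i=1$. Let $L_{i,\bfx}$ be
independent copies of $L_i$. If $b:=\sum_\bfx b_\bfx>0$, then by convexity
$$
\bE\,\varphi\Bigl(a+\sum_\bfx b_\bfx L_{i,\bfx}\Bigr)
\le\sum_\bfx\frac{b_\bfx}{b}\,\bE\,\varphi(a+bL_{i,\bfx})
=\bE\,\varphi(a+bL_i).
$$
Thus the expectation does not increase when each word gets its own copy of
$L_i$. After this has been done for every position, we arrive at the right-hand
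side of (\ref{E:size}). For disjoint supports the procedure changes nothing.
\end{proof}

For the original limit relation, we can also say how close the lower bound is
to the truth. Let
$$
\Gamma_n:=\bE\,\varphi\Bigl(\frac{L_1+\dots+L_n}{n}\Bigr).
$$

\begin{thm}\label{T:rem}
If $\supp\sigma\le\supp\rho$, then
$$
\Gamma_n\le\Delta_n\le2\,\Gamma_n
$$
for every $n$. For fixed $\rho,\sigma$ and $n\to\infty$,
$$
\Delta_n=\Gamma_n+O(n^{-2})=\frac{\Var L}{2n}+O(n^{-2}).
$$
If $\rho,\sigma$ are invertible and $n\ge2$, then $\Delta_n=\Gamma_n$ holds if
and only if $\rho\sigma=\sigma\rho$.
\end{thm}

\begin{proof}
Let $A$ be the set of words with exactly one $1$. Then (\ref{E:code}) is the
inequality $\Delta_n\ge\Gamma_n$. For $n\ge2$ the uniform distribution on $A$
is not a product, so the last assertion follows from Theorem \ref{T:main}. For
$n=1$ both quantities are $S(\sigma\|\rho)$ by (\ref{E:mom}). From now on let
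$n\ge2$ and $\tau:=\rho_{1/n}$.

The upper estimates use standard arguments. We have
$I(A)=n^{-1}\sum_{\bfx\in A}S(\rho_\bfx\|R_n)$. As in the proof of the convex
split lemma \cite{ADJ}, monotonicity under the partial trace shows that each
term is at least $S(\sigma\|\tau)$. By (\ref{E:g}),
\begin{equation}\label{E:up}
\Delta_n\le\Tr\sigma(\log\tau-\log\rho)=\int_0^{1/n}(1-t)g(t)\,dt .
\end{equation}
The classical relative entropy with respect to a product measure is
superadditive, so
\begin{equation}\label{E:down}
\Gamma_n\ge n\,\bE\,\varphi\Bigl(1+\frac{L-1}{n}\Bigr)
=nS(\tau\|\rho)=\int_0^{1/n}(1-nt)g(t)\,dt .
\end{equation}
By (\ref{E:mom}), the function $(1-t)g(t)$ is nonincreasing. Chebyshev's
integral inequality gives
$$
\int_0^{1/n}(1-nt)g(t)\,dt\ge\int_0^{1/n}(1-nt)(1-t)g(t)\,dt
\ge\frac12\int_0^{1/n}(1-t)g(t)\,dt .
$$
Together with (\ref{E:up}) and (\ref{E:down}), this proves
$\Delta_n\le2\Gamma_n$.

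All one-site marginals of $R_n$ are $\tau$. Hence
$$
nS(\tau\|\rho)\le\Gamma_n\le\Delta_n=nS(\tau\|\rho)+S(R_n\|\tau^{\ot n}),
$$
and $nS(\tau\|\rho)=g(0)/(2n)+O(n^{-2})$ by (\ref{E:down}). It remains to show
that $S(R_n\|\tau^{\ot n})=O(n^{-2})$. Substituting
$\rho_{x_i}=\tau+(x_i-1/n)\delta$ and averaging over $A$, we get
$$
R_n=\sum_{J\subset\{1,\dots,n\}}\frac{1-|J|}{(-n)^{|J|}}\,
\delta^{\ot J}\ot\tau^{\ot J^c}.
$$
Since $\Tr\delta=0$, the summands are orthogonal for the form
$(B,B')\mapsto\Tr BB'(\tau^{\ot n})^{-1}$. The Hiai-Petz inequality \cite{HP}
states that $S(R\|T)\le\Tr T\varphi(T^{-1/2}RT^{-1/2})$ for density matrices
$R,T$ with $T$ invertible. As $\varphi(x)\le x^2-x$, it gives
$$
S(R_n\|\tau^{\ot n})\le\Tr R_n^2(\tau^{\ot n})^{-1}-1
=\sum_{k=2}^n\binom nk\frac{(k-1)^2\kappa^k}{n^{2k}}
\le\sum_{k=2}^\infty\frac{(k-1)^2}{k!}\Bigl(\frac\kappa n\Bigr)^k,
$$
where $\kappa:=\Tr\delta^2\tau^{-1}\le2\,\Tr\delta^2\rho^{-1}$. The last series
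is $O(n^{-2})$.
\end{proof}

\end{document}
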